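# A short convergence proof for DMAdam under corrected step-size conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained convergence proof for the DMAdam optimizer on smooth, lower-bounded objectives with unbiased, bounded stochastic gradients. After a deterministic rescaling, DMAdam is preconditioned SGD with a small bias and an explicit effective step size $\gamma_k$. One descent inequality then leads to minimum, uniform and non-ergodic convergence. The published statements are false when read literally, and we give counterexamples and corrections. For the published schedule, the rate $\mathcal O(\ln K/\sqrt K)$ holds when $\gamma_k=\Theta(k^{-1/2})$. Under the published non-ergodic hypotheses and with bounded gradient weights, convergence of the gradients to zero is guaranteed if and only if $\sum_k\gamma_k=\infty$.

## 1. Introduction

Jiang, Liu, Zhang and Xu [1] introduced DMAdam, which combines dual averaging with the coordinatewise scaling of Adam. They state three guarantees for non-convex objectives. Their Theorems 1 and 2 give the rate $\mathcal O(\ln K/\sqrt K)$ for the best iterate and for a uniformly chosen iterate. Their Theorem 3 gives convergence of the whole gradient sequence. The closest earlier results are those of He et al. [2] for Adam.

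Analyses of such methods must handle both momentum and the correlation between the gradient and the denominator. In DMAdam the momentum coefficient is $1/\sqrt{k+1}$, so both effects fit into one error term of size $\mathcal O(k^{-1/2}+1-\beta_k)$. This note uses that observation as follows.

- **One proof for the three guarantees.** Two short lemmas give the rates, and one pathwise estimate gives non-ergodic convergence. No auxiliary iterate is used, and the only Lyapunov function is $f$. Beyond basic integration theory, the only result quoted is that an $L^2$-bounded martingale converges almost surely.
- **Corrected statements.** The theorems of [1] leave the gradient weights $\alpha_k$ unspecified, and the third has no divergence condition. They cannot be proved verbatim (Section 3). We obtain their conclusions under the same assumptions on the objective and the noise, with the missing parameter conditions supplied.
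- **Weaker hypotheses.** When $\alpha_{k-1}/\alpha_k$ is bounded, the step sizes need not be monotone, and $1-\beta_k$ enters the summability condition only through its square.

The appendices of [1] and [2] were not available to us, so our comparisons with these two papers concern the statements in their main texts.

## 2. Preliminaries

### 2.1. Notation

The objective is $f(\boldsymbol x)=\mathbb E[\ell(\boldsymbol x;\xi)]$ on $\mathbb R^d$. Products, quotients, powers and inequalities of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The history before step $k$ is $\mathcal F^k=\sigma(\xi_1,\dots,\xi_{k-1})$. The starting point and all parameters are deterministic. The letter $C$ denotes a deterministic constant that does not depend on the iteration index and may change between occurrences.

### 2.2. DMAdam algorithm

**Algorithm 1** (DMAdam [1]). Take $\eta_k,\alpha_k,\epsilon>0$, $\beta_k\in[0,1)$ and offsets $\epsilon_{0,k}\ge0$. Start from $\boldsymbol x^1\in\mathbb R^d$ and $\boldsymbol m^0=\boldsymbol v^0=0$. For $k\ge1$, draw $\boldsymbol g^k=\nabla\ell(\boldsymbol x^k;\xi_k)$ and set

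$$
\begin{aligned}
\boldsymbol m^k&=\boldsymbol m^{k-1}/\sqrt{k+1}+\alpha_k\boldsymbol g^k,\\
\boldsymbol v^k&=\beta_k\boldsymbol v^{k-1}+(1-\beta_k)\big((\boldsymbol g^k)^2+\epsilon_{0,k}\big),\\
\boldsymbol x^{k+1}&=\boldsymbol x^k-\eta_k\boldsymbol m^k/\sqrt{\boldsymbol v^k+\epsilon}.
\end{aligned}
$$

In [1] the offset is written $\epsilon_0$, with no index, and is defined as $\epsilon/(1-\beta_k)$. We call this the *printed offset*, and we call a constant $\epsilon_{0,k}=\epsilon_0$ a *fixed offset*. The distinction disappears for constant $\beta_k$, as in the experiments of [1], but matters when $\beta_k\to1$. Our proof covers both.

We call the weights *regular* if $\rho:=\sup_{k\ge2}\alpha_{k-1}/\alpha_k<\infty$. This includes constant weights and all weights of the form $\Theta(k^a)$.

### 2.3. Effective step size

Let $w_k$ be the part of $\boldsymbol v^k$ contributed by the offsets, so that $w_0=0$ and $w_k=\beta_kw_{k-1}+(1-\beta_k)\epsilon_{0,k}$. Define

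$$
c_k=\sqrt{\epsilon+w_k},\qquad \gamma_k=\frac{\eta_k\alpha_k}{c_k}. \tag{1}
$$

The rates in [1] concern the schedule

$$
\eta_k=\eta_0/\sqrt k,\qquad \beta_k=1-1/\sqrt k. \tag{2}
$$

A fixed offset gives $0\le w_k\le\epsilon_0$, so $c_k=\Theta(1)$. The printed offset, with $\beta_k$ as in (2), gives $w_k=(1-k^{-1/2})w_{k-1}+\epsilon$. Since $\sqrt k-1\le\sqrt{k-1}\le\sqrt k$, induction yields $\epsilon\sqrt k/2\le w_k\le\epsilon\sqrt k$. In that case $c_k=\Theta(k^{1/4})$.

## 3. Convergence trajectories on a test function

One convex function shows why the statements of [1] need correcting. For $q>1$, let

$$
f(x)=\int_x^\infty\max(1,t)^{-q}\,dt, \tag{3}
$$

and run Algorithm 1 with exact gradients from $x^1=1$. This function is positive and $q$-smooth, and $-1\le f'<0$. It therefore satisfies Assumptions 1 and 2 below.

**Proposition 1.** *Suppose that the weights $\alpha_k$ are bounded.*

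1. *With the printed offset and schedule (2), there is $c>0$ such that $\min_{k\le K}|f'(x^k)|^2\ge cK^{-q/(2q+2)}$ for all $K\ge1$.*
2. *With any offsets, if $\sum_k\eta_k/c_k<\infty$, then $\inf_k|f'(x^k)|>0$.*

**Proof.** See Appendix C. □

For $q=2$, part 1 gives a lower bound of order $K^{-1/3}$. Theorems 1 and 2 of [1] therefore fail for the printed offset with any bounded weights. To recover their rate, one must change the offset or allow unbounded weights.

Theorem 3 of [1] imposes only the following conditions on the parameters:

$$
\eta_k\text{ is non-increasing},\qquad \sum_k\eta_k^2<\infty,\qquad \sum_k\eta_k(1-\beta_k)<\infty. \tag{4}
$$

Part 2 with $\eta_k=k^{-2}$ shows that (4) is insufficient. For the printed offset, even adding $\sum_k\eta_k=\infty$ is insufficient, as $\eta_k=1/k$ and $\beta_k=1-1/\sqrt k$ show.

## 4. Convergence analysis of DMAdam

We begin with the two assumptions of [1]. The theorems that follow are numbered to match their counterparts there.

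**Assumption 1.** For a constant $G>0$ and every $k$, almost surely $\mathbb E[\boldsymbol g^k\mid\mathcal F^k]=\nabla f(\boldsymbol x^k)$ and $\|\boldsymbol g^k\|\le G$.

**Assumption 2.** The gradient $\nabla f$ is $L$-Lipschitz, and $f\ge f^*>-\infty$.

Assumption 1 implies that $\|\nabla f(\boldsymbol x^k)\|\le G$ almost surely.

### 4.1. Minimum convergence and uniform convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with schedule (2) and $\alpha_k=\Theta(c_k)$. This means $\alpha_k=\Theta(1)$ for a fixed offset and $\alpha_k=\Theta(k^{1/4})$ for the printed offset. Then, for all $K\ge1$,*

$$
\min_{1\le k\le K}\mathbb E\|\nabla f(\boldsymbol x^k)\|^2\le C\,\frac{1+\ln K}{\sqrt K}.
$$

*With the printed offset and $\alpha_k=\Theta(1)$, the bound is instead $CK^{-1/4}$.*

**Theorem 2.** *In each setting of Theorem 1, the same bound holds for $\mathbb E\|\nabla f(\boldsymbol x^\tau)\|^2$, where $\tau$ is uniform on $\{1,\dots,K\}$ and independent of the run.*

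**Proof of Theorems 1 and 2.** See Appendix B.1. □

Letting $q\downarrow1$ in Proposition 1 shows that the exponent $1/4$ cannot be increased in the last setting.

Défossez et al. [3] gave a well-known simple proof of comparable rates for Adam. Its momentum-free case uses an auxiliary second moment, two tuned Young inequalities and a logarithmic summation lemma, and momentum requires a separate argument. Here one Lipschitz estimate and one Young inequality handle the denominator, and the same Young inequality absorbs the momentum. This economy depends on $\epsilon>0$ and on the vanishing momentum coefficient. The proof in [3] also covers constant momentum and has a much better dependence on $\epsilon$.

The individual devices are known. Replacing the denominator by a predictable one appears in [3,4,5], and treating decaying momentum as an error term appears in [6]. The descent inequality with a squared bias is that of biased SGD; see Ajalloeian and Stich [7] and, for adaptive steps, Surendran et al. [8]. What this note adds is the reduction of DMAdam to that setting through (1).

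### 4.2. Non-ergodic convergence

**Theorem 3.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with any offsets. Suppose that either*

- *(a) the weights are regular, $\sum_k\gamma_k^2<\infty$ and $\sum_k\gamma_k(1-\beta_k)^2<\infty$; or*
- *(b) the weights are bounded and (4) holds.*

*If $\sum_k\gamma_k=\infty$, then*

$$
\lim_{k\to\infty}\|\nabla f(\boldsymbol x^k)\|=0\ \text{ a.s.},\qquad \lim_{k\to\infty}\mathbb E\|\nabla f(\boldsymbol x^k)\|=0. \tag{5}
$$

*If $\sum_k\gamma_k<\infty$, both conclusions fail for the function (3).*

**Proof.** See Appendix B.2 for (a) and Appendix B.3 for (b). □

Case (b) proves Theorem 3 of [1] for every choice of parameters with bounded weights for which that theorem is true. For a fixed offset and $\alpha_k=\Theta(1)$, the added condition is just $\sum_k\eta_k=\infty$, which is also assumed in [2, Theorem 11]. Some restriction on the growth of the weights is necessary (Appendix C).

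Since $\gamma_k\le\eta_k\alpha_k/\sqrt\epsilon$, case (a) contains case (b) whenever the weights are regular. Appendix B.3 is therefore needed only for weights that drop by arbitrarily large factors in one step.

Schedule (2) is suggested in [1] for non-ergodic convergence, although it violates (4). With the printed offset and constant weights it has $\gamma_k=\Theta(k^{-3/4})$, so case (a) shows that (5) does hold for it.

For SGD, almost sure convergence of the gradients was proved by Bertsekas and Tsitsiklis [9], and the proof was simplified by Orabona [10]. Liu and Yuan [11] treat constant momentum under weaker noise assumptions, using an auxiliary iterate, the Robbins–Siegmund theorem and Orabona's sequence lemma. Li and Milzarek [12] prove a general criterion by contradiction, using two interlaced subsequences. Our last step rests on the same idea, which goes back to trust-region analysis [13, Theorem 6.4.6]: late iterates cannot travel far while the gradient stays large. We use it directly, as the single inequality (B.1).

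## 5. Conclusion

For smooth, lower-bounded objectives with unbiased, bounded stochastic gradients, DMAdam with regular weights can be analysed as biased, preconditioned SGD with step size $\gamma_k$. This gives short proofs of corrected forms of the three theorems of [1]. It also explains the corrections, because progress is governed by $\gamma_k$, which can be much smaller than $\eta_k$.

## Appendix A. Two lemmas

In this appendix, Assumptions 1 and 2 hold and the weights are regular. Put $\mu=(1+G^2/\epsilon)^{-1/2}$ and write the update as

$$
\boldsymbol x^{k+1}=\boldsymbol x^k-\gamma_k\boldsymbol p^k,\qquad
\boldsymbol p^k=\boldsymbol h^k\,\frac{\boldsymbol m^k}{\alpha_k},\qquad
\boldsymbol h^k=\frac{c_k}{\sqrt{\boldsymbol v^k+\epsilon}}.
$$

**Lemma 1.** *There are a constant $B$ and $\mathcal F^k$-measurable vectors $\hat{\boldsymbol h}^k\in[\mu,1]^d$ such that, almost surely,*

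$$
\|\boldsymbol p^k\|\le B,\qquad \|\boldsymbol p^k-\hat{\boldsymbol h}^k\boldsymbol g^k\|\le b_k:=C\,(k^{-1/2}+1-\beta_k). \tag{A.1}
$$

**Proof.** The vector $\boldsymbol u^k=\boldsymbol v^k-w_k$ satisfies $\boldsymbol u^0=0$ and $\boldsymbol u^k=\beta_k\boldsymbol u^{k-1}+(1-\beta_k)(\boldsymbol g^k)^2$. Its coordinates therefore lie in $[0,G^2]$ and change by at most $(1-\beta_k)G^2$ at step $k$.

Since $c_k^2\ge\epsilon$, the function $\varphi_k(t)=(1+t/c_k^2)^{-1/2}$ maps $[0,G^2]$ into $[\mu,1]$ and is $1/(2\epsilon)$-Lipschitz there. We have $\boldsymbol h^k=\varphi_k(\boldsymbol u^k)$. Setting $\hat{\boldsymbol h}^k=\varphi_k(\boldsymbol u^{k-1})$ gives

$$
\|\boldsymbol h^k\boldsymbol g^k-\hat{\boldsymbol h}^k\boldsymbol g^k\|\le\frac{G^3}{2\epsilon}(1-\beta_k). \tag{A.2}
$$

Next, $\boldsymbol m^1/\alpha_1=\boldsymbol g^1$, and for $k\ge2$,

$$
\Big\|\frac{\boldsymbol m^k}{\alpha_k}-\boldsymbol g^k\Big\|\le\frac{\rho}{\sqrt{k+1}}\,\Big\|\frac{\boldsymbol m^{k-1}}{\alpha_{k-1}}\Big\|.
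$$

The factor $\rho/\sqrt{k+1}$ is eventually at most $1/2$, so $\|\boldsymbol m^k/\alpha_k\|$ is bounded by a deterministic constant $B$. As $0<\boldsymbol h^k\le1$, it follows that $\|\boldsymbol p^k\|\le B$ and $\|\boldsymbol p^k-\boldsymbol h^k\boldsymbol g^k\|\le\rho B/\sqrt k$. Adding (A.2) proves (A.1). □

**Lemma 2.** *For all $K\ge1$,*

$$
\sum_{k=1}^K\gamma_k\,\mathbb E\|\nabla f(\boldsymbol x^k)\|^2\le C\Big(1+\sum_{k=1}^K\gamma_k^2+\sum_{k=1}^K\gamma_k(1-\beta_k)^2\Big). \tag{A.3}
$$

**Proof.** By Lemma 1, unbiasedness and Young's inequality,

$$
\mathbb E\big[\langle\nabla f(\boldsymbol x^k),\boldsymbol p^k\rangle\mid\mathcal F^k\big]
\ge\mu\|\nabla f(\boldsymbol x^k)\|^2-b_k\|\nabla f(\boldsymbol x^k)\|
\ge\frac\mu2\|\nabla f(\boldsymbol x^k)\|^2-\frac{b_k^2}{2\mu}.
$$

Each $\boldsymbol x^k$ is a bounded random vector, so all expectations below are finite. The smoothness inequality $f(\boldsymbol y)\le f(\boldsymbol x)+\langle\nabla f(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac L2\|\boldsymbol y-\boldsymbol x\|^2$ gives

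$$
\mathbb Ef(\boldsymbol x^{k+1})\le\mathbb Ef(\boldsymbol x^k)-\frac\mu2\gamma_k\mathbb E\|\nabla f(\boldsymbol x^k)\|^2+\frac{\gamma_kb_k^2}{2\mu}+\frac{LB^2}2\gamma_k^2. \tag{A.4}
$$

Sum over $k\le K$, and use $f\ge f^*$, $b_k^2\le C(1/k+(1-\beta_k)^2)$ and $2\gamma_k/k\le\gamma_k^2+k^{-2}$. □

## Appendix B. Proofs of the theorems

### B.1. Proof of Theorems 1 and 2

The weights are regular in every setting, and $(1-\beta_k)^2=1/k$. If $\alpha_k=\Theta(c_k)$, then $\gamma_k=\Theta(k^{-1/2})$ and the right side of (A.3) is at most $C(1+\ln K)$. Hence

$$
\min_{k\le K}\mathbb E\|\nabla f(\boldsymbol x^k)\|^2\le\mathbb E\|\nabla f(\boldsymbol x^\tau)\|^2\le\frac{C(1+\ln K)}{K\min_{k\le K}\gamma_k}\le C\,\frac{1+\ln K}{\sqrt K}.
$$

With the printed offset and $\alpha_k=\Theta(1)$, we have $\gamma_k=\Theta(k^{-3/4})$. The right side of (A.3) is then bounded, and the same computation gives $CK^{-1/4}$. □

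### B.2. Proof of Theorem 3(a)

Suppose that $\sum_k\gamma_k=\infty$, and put

$$
T_n=\sum_{k\ge n}\gamma_k\|\nabla f(\boldsymbol x^k)\|^2,\qquad
\boldsymbol M^n=\sum_{k<n}\gamma_k\big(\boldsymbol p^k-\mathbb E[\boldsymbol p^k\mid\mathcal F^k]\big).
$$

Lemma 2 gives $\mathbb ET_1<\infty$, so $T_n\to0$ almost surely. The martingale $\boldsymbol M^n$ satisfies $\mathbb E\|\boldsymbol M^n\|^2\le B^2\sum_k\gamma_k^2<\infty$, so it converges almost surely [14, Theorem 12.1]. Fix an outcome for which these two limits and all the almost sure bounds hold, and fix $\delta>0$.

Given $n$, let $N\ge n$ be the first index with $\|\nabla f(\boldsymbol x^N)\|\le\delta$. It exists because $T_n<\infty$ and $\sum_k\gamma_k=\infty$. Its minimality gives $\sum_{k=n}^{N-1}\gamma_k\le T_n/\delta^2$. Since

$$
\boldsymbol x^n-\boldsymbol x^N=\sum_{k=n}^{N-1}\gamma_k\mathbb E[\boldsymbol p^k\mid\mathcal F^k]+\boldsymbol M^N-\boldsymbol M^n,
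$$

the Lipschitz property of $\nabla f$ yields

$$
\|\nabla f(\boldsymbol x^n)\|\le\delta+\frac{LB\,T_n}{\delta^2}+L\sup_{j\ge n}\|\boldsymbol M^j-\boldsymbol M^n\|. \tag{B.1}
$$

Let $n\to\infty$ and then $\delta\to0$. This proves the first limit in (5). The second follows by dominated convergence, because $\|\nabla f(\boldsymbol x^n)\|\le G$.

If instead $\sum_k\gamma_k<\infty$, the iterates stay within distance $B\sum_k\gamma_k$ of $\boldsymbol x^1$. The derivative of (3) is bounded away from zero on bounded sets, so both limits fail. □

### B.3. Proof of Theorem 3(b)

We repeat the argument with the old momentum kept as a separate term. Let $A=\sup_k\alpha_k$. Induction on $\|\boldsymbol m^k\|\le\|\boldsymbol m^{k-1}\|/\sqrt2+AG$ gives $\|\boldsymbol m^k\|\le4AG$. Thus both $\gamma_k$ and $\|\boldsymbol x^{k+1}-\boldsymbol x^k\|$ are at most $C\eta_k$.

Redefine $\boldsymbol p^k=\boldsymbol h^k\boldsymbol g^k$. This vector satisfies (A.1) with $B=G$, because the proof of (A.2) did not use regularity. The update becomes

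$$
\boldsymbol x^{k+1}=\boldsymbol x^k-\gamma_k\boldsymbol p^k-\boldsymbol r^k,\qquad \boldsymbol r^k=\frac{\eta_k\boldsymbol h^k\boldsymbol m^{k-1}}{c_k\sqrt{k+1}},\qquad \boldsymbol r^1=0.
$$

For $k\ge2$ we have $\|\boldsymbol m^{k-1}\|\le G\alpha_{k-1}+4AG/\sqrt k$. Also $c_k\ge\beta_kc_{k-1}$, so $1/c_k\le1/c_{k-1}+(1-\beta_k)/\sqrt\epsilon$. Together with $\eta_k\le\eta_{k-1}$, these bounds give

$$
\|\boldsymbol r^k\|\le\frac{G\gamma_{k-1}}{\sqrt k}+s_k,\qquad s_k:=C\eta_k\Big(1-\beta_k+\frac1k\Big). \tag{B.2}
$$

By (4) and the Cauchy–Schwarz inequality, $\sum_ks_k<\infty$.

In (A.4), the last term becomes $C\eta_k^2$, and there is one new term, at most $\mathbb E|\langle\nabla f(\boldsymbol x^k),\boldsymbol r^k\rangle|$. Using $\|\nabla f(\boldsymbol x^k)\|\le\|\nabla f(\boldsymbol x^{k-1})\|+C\eta_{k-1}$ and Young's inequality, we obtain

$$
|\langle\nabla f(\boldsymbol x^k),\boldsymbol r^k\rangle|\le\frac\mu4\gamma_{k-1}\|\nabla f(\boldsymbol x^{k-1})\|^2+C\Big(\frac{\eta_{k-1}}k+\eta_{k-1}^2+s_k\Big).
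$$

After summation, the first term is absorbed by the descent term of (A.4). All other errors are summable by (4), so again $\mathbb ET_1<\infty$.

If $\sum_k\gamma_k=\infty$, the argument of B.2 now applies. For $n\ge2$, the right side of (B.1) gains the term

$$
L\sum_{k=n}^{N-1}\|\boldsymbol r^k\|\le LG\Big(\gamma_{n-1}+\frac{T_n}{\delta^2}\Big)+L\sum_{k\ge n}s_k,
$$

which tends to zero. This proves (5).

If $\sum_k\gamma_k<\infty$, then (B.2) shows that the iterates are bounded, and both limits fail for (3) as before. □

## Appendix C. Counterexamples

**Proof of Proposition 1.** Let $A=\sup_k\alpha_k$. As in B.3, $|m^k|\le4A$. The total distance travelled is therefore at most $4A\sum_k\eta_k/c_k$, which proves part 2.

For part 1, all gradients are negative, so $x^k$ increases from $1$. We have $\eta_k/c_k\le Ck^{-3/4}$ and $|m^k|\le A(x^k)^{-q}+4A/\sqrt k$. Hence

$$
0<x^{k+1}-x^k\le C\big(k^{-3/4}(x^k)^{-q}+k^{-5/4}\big).
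$$

Put $R=K^{1/(4q+4)}\ge1$. The first iterate exceeding $R$, if there is one, is at most $R+C$, and from then on $(x^k)^{-q}\le R^{-q}$. Therefore

$$
x^K\le R+C+CK^{1/4}R^{-q}\le CR.
$$

It follows that $\min_{k\le K}|f'(x^k)|^2=(x^K)^{-2q}\ge cK^{-q/(2q+2)}$. □

**Unrestricted weights.** Take $\eta_k=1/k$, $\beta_k=1-1/\sqrt k$ and $\alpha_k=kc_k$, with a fixed or the printed offset. Then (4) holds, the weights are regular, and $\gamma_k=1$. Let $f(x)=\sqrt{1+x^2}$ and $g^k=f'(x^k)\pm2$, with independent fair signs. Assumptions 1 and 2 hold, and $|g^k|\ge1$. Lemma 1 gives $|x^{k+1}-x^k|\ge\mu-b_k$, where $b_k\to0$. Thus $x^k$ does not tend to $0$, and neither does $f'(x^k)$.
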